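# PSPACE-Hardness of the Scaling Factor in Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural methods for unbalanced optimal transport (OT) learn a transport map together with a scaling factor, which predicts the growth of each member of a population. We show that the scaling factor can be out of reach even when both measures are known exactly. Let the source be uniform on $\{0,1\}^n$, and let the target have an explicit density taking five fixed positive values. With Euclidean cost and Kullback–Leibler penalties, approximating the optimal scaling factor at a given point to within 5% is PSPACE-complete. Networks of polynomial size achieve this pointwise accuracy on all such instances if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. We then show that requiring the scaling factor to be Lipschitz can make it hard on average. For polynomially large transport and penalty weights, we construct instances whose unrestricted problem has an explicit near-optimal solution. No near-optimal scaling factor of the restricted problem has an accurate polynomial-size approximation in $L^1$, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

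## 1 Introduction

We study the computational cost of deciding which members of a population grow and which decline. Unbalanced OT addresses this question by transforming a source measure $\mu$ into a target measure $\nu$, paying both for moving mass and for changing it (Chizat et al., 2018; Liero et al., 2018). Its solution includes a scaling factor $\xi$, and $\xi(x)>1$ predicts growth at $x$.

Yang & Uhler (2019) proposed representing $\xi$ and a stochastic transport map by neural networks. Their method is designed for high-dimensional measures, and after training it predicts the growth of a point with one network evaluation. They proved that their relaxed problem converges to the exact one as the penalty increases. They also observed that training is non-convex and need not find the optimum. One might hope to close this gap with a better optimizer or architecture, at least when the measures are simple.

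Later theory has concentrated on statistical error (Vacher & Vialard, 2022; Ponnoprat et al., 2026). We remove that source of error by giving the algorithm complete, short descriptions of both measures. The remaining questions are whether $\xi$ can be computed efficiently and whether it has an efficient representation at all.

**Contributions.** We obtain limits that apply to every optimizer and every finite-precision architecture.

- We prove that deciding between growth and decline at a point is PSPACE-hard, with a constant gap, for a uniform source and an explicit bounded density ratio. This holds for all four divergences listed by Yang & Uhler when the transport weight is a sufficiently small constant. For Kullback–Leibler (KL) penalties, any constant weight works.
- For KL penalties, we give a matching polynomial-space algorithm for measures generated by circuits. Hence small, pointwise accurate networks always exist exactly when $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
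- We analyze a Lipschitz restriction on $\xi$, which idealizes the gradient penalty that Yang & Uhler use to stabilize training. With polynomially large weights, this restriction can turn an easy instance into one that is PSPACE-hard in $L^1(\mu)$.

The hard points in the first result have exponentially small total mass. For average accuracy without the Lipschitz restriction we prove only NP-hardness, and we leave its exact complexity open.

## 2 Preliminaries

**Notation.** The nonzero measures $\mu,\nu$ have finite supports $\mathcal X,\mathcal Y\subset[-1,1]^n$, which may be exponentially large. The transport cost is $c_1(x,y)=\kappa|x-y|^p$, where $|\cdot|$ is the Euclidean norm, $\kappa>0$, and $p\ge1$ is a fixed integer.

**Unbalanced Monge OT.** Let $(\mathcal Z,\lambda)$ be an atomless probability space. The problem of Yang & Uhler is to minimize

$$
J(T,\xi)=\iint c_1(x,T(x,z))\,d\lambda(z)\,\xi(x)\,d\mu(x)+\int c_2(\xi)\,d\mu+D_\psi\big(T_\#(\xi\mu\times\lambda)\,\big|\,\nu\big)\tag{1}
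$$

over $T:\mathcal X\times\mathcal Z\to\mathcal Y$ and $\xi:\mathcal X\to[0,\infty)$. Here $D_\psi(\sigma|\nu)=\int\psi(d\sigma/d\nu)\,d\nu$.

We assume that $c_2,\psi:[0,\infty)\to[0,\infty]$ are convex, vanish at $1$, and are finite, differentiable and strictly convex on $(0,\infty)$. This covers all positive multiples of the KL, Pearson, Hellinger and Jensen–Shannon entropy functions. We also allow the last term of (1) to be replaced by the exact constraint $T_\#(\xi\mu\times\lambda)=\nu$.

Define
$$\alpha(t)=(c_2')^{-1}(t),\qquad \beta(t)=(\psi')^{-1}(-t),$$
with $\beta\equiv1$ for the exact constraint. Their common domain is an open interval $I\ni0$. Both functions are positive and continuous, $\alpha$ is strictly increasing, $\beta$ is nonincreasing, and $\alpha(0)=\beta(0)=1$.

The *KL setting* is $c_2(s)=s\log s-s+1$ and $\psi=\zeta c_2$, with $\zeta\in[1,\infty]$. The value $\zeta=\infty$ denotes the exact constraint. In this setting $I=\mathbb R$, $\alpha(t)=e^t$ and $\beta(t)=e^{-t/\zeta}$.

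**Optimality.** A *certificate* consists of functions $u:\mathcal X\to I$ and $v:\mathcal Y\to I$, and a nonnegative measure $\gamma$ with marginals $\alpha(u)\mu$ and $\beta(v)\nu$, such that

$$
v(y)-u(x)\le c_1(x,y),\quad\text{with equality on }\operatorname{supp}\gamma.\tag{2}
$$

The following is a form of the optimality conditions of Liero et al. (2018). All proofs are in the Appendix.

**Lemma 2.1.** *If $(u,v,\gamma)$ is a certificate, then $\gamma$ is induced by a minimizer of (1), and every minimizer has $\xi=\alpha(u)$.*

**Generators and networks.** A *generator* is a Boolean circuit that maps $b\in\{0,1\}^\ell$ to a rational point $x(b)$ and a rational weight $w(b)\ge0$. It describes the measure $2^{-\ell}\sum_b w(b)\delta_{x(b)}$. This includes samplers, where $w\equiv1$, and explicit densities, where $x(b)=b$.

Finite-precision feedforward networks and Boolean circuits simulate each other with polynomial overhead, so we use the terms interchangeably. The class P/poly consists of the languages decided by circuits of polynomial size. It is widely believed not to contain NP, let alone PSPACE.

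## 3 Complexity of the Scaling Factor

In this section we determine the complexity of evaluating $\xi$ at a point, and then turn to average accuracy.

**Hardness at a point.** Our starting point is that (2) can evaluate a two-player game.

*Example 3.1.* Suppose that $u=v$ on the hypercube and that mass moves only along edges. At a point that imports mass, $u$ equals $\kappa$ plus the minimum of $u$ over its neighbors. At a point that exports mass, $u$ equals the maximum over its neighbors minus $\kappa$. Alternating importers and exporters therefore alternate minima and maxima.

These equations are circular, because each point also influences its neighbors. We give them a direction by repeating every move of the game a constant number of times. The load that a position puts on each successor is then too small to disturb it.

**Theorem 3.2.** *Fix $c_2,\psi$ as in Section 2, and fix $\kappa>0$ with $[-\kappa,2\kappa]\subset I$. There is a set $\mathcal V$ of five positive rationals with the following property. For every language $\mathcal L\in\mathrm{PSPACE}$, one can construct in time $\mathrm{poly}(k)$ a circuit $g:\{0,1\}^n\to\mathcal V$ such that, for uniform $\mu$ on $\{0,1\}^n$ and $\nu=g\mu$, the optimal scaling factor satisfies*

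$$
\xi(w,w,0,\dots,0)\ \begin{cases}\ \ge\alpha(\kappa/10)>1,& w\in\mathcal L,\\ \ \le\alpha(-\kappa/10)<1,& w\notin\mathcal L,\end{cases}
\qquad\text{for all } w\in\{0,1\}^k .
$$

In the KL setting with $\kappa=1$, the alternatives imply $\xi>1.1$ and $\xi<1/1.1$. A larger $\kappa$ makes the gap any desired constant. A smaller $\kappa$ brings all five density values arbitrarily close to $1$.

**A matching upper bound.** In the KL setting, no pair of generators is harder than these instances.

**Theorem 3.3.** *In the KL setting, fix a rational $\kappa>0$ and a rational or infinite $\zeta$. Given generators for $\mu$ and $\nu$, a point $x\in\mathcal X$ and a rational $\delta\in(0,1]$, one can compute $\log\xi(x)$ to within $\delta$ in space polynomial in the input length and $1/\delta$.*

**Corollary 3.4.** *In the setting of Theorem 3.3, the following are equivalent.*

1. *For every pair of generators, some circuit of size polynomial in their size approximates $\xi$ within a factor $e^{\kappa/20}$ at every point of $\mathcal X$.*
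2. *$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

Appendix B.3 shows that the KL instances remain hard under inverse-polynomial entropic regularization or blurring. It also gives an unconditional exponential lower bound for algorithms that access $g$ only by evaluating it.

**Hardness on average.** For general generators, even aggregate quantities are hard to approximate.

**Proposition 3.5.** *In the KL setting with fixed $\kappa$ and $\zeta$, it is NP-hard to approximate $\min J$ within some additive constant, for probability measures on the unit sphere given by samplers. If $\zeta<\infty$, the same holds for $\int\xi\,d\mu$.*

The scaling factor in this proposition is constant, so it is hard to find but easy to represent. We next obtain a barrier to representing $\xi$ on average.

The *restricted problem* minimizes (1) over pairs $(T,\xi)$ in which $\xi$ is $1$-Lipschitz. A feasible pair is *$a$-optimal* for a problem if its objective exceeds that problem's infimum by at most $a$.

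**Theorem 3.6.** *One can construct in time $\mathrm{poly}(k)$ generators for probability measures $\mu_k,\nu_k$, and numbers $\kappa_k,\zeta_k\le\mathrm{poly}(k)$, such that the following holds in the KL setting with $\kappa=\kappa_k$ and any $\zeta\in[\zeta_k,\infty]$.*

1. *The unrestricted problem has an $o(1)$-optimal pair, with deterministic $T$, that can be evaluated in time $\mathrm{poly}(k)$.*
2. *Let $(T_k,\xi_k)$ be any $1$-optimal pairs for the restricted problems. If there are circuits $\hat\xi_k$ of size $\mathrm{poly}(k)$ with $\|\hat\xi_k-\xi_k\|_{L^1(\mu_k)}\le1/100$ for all $k$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

The Lipschitz restriction makes the points of a small cluster grow together, so the cluster must divide its mass among its destinations in nearly fixed proportions. We use this division to simulate the verifier's random challenge in an interactive proof. Matching the target then forces $\xi$ to select the honest prover's messages.

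**Relation to other approaches.** The closest hardness results we know for two-marginal OT are those of Taşkesen et al. (2023a,b). They prove #P-hardness of the optimal value for semi-discrete problems and for product measures, at exact or exponentially high accuracy. Hardness results for succinctly described graphs (Papadimitriou & Yannakakis, 1986) likewise concern exact answers. Theorem 3.2 has a constant gap, and Theorem 3.3 shows that its complexity class is the right one for KL penalties.

At constant accuracy, comparing two samplers in total variation is complete for statistical zero knowledge (Sahai & Vadhan, 2003). That class is not believed to contain NP, and the comparison is easy when the density ratio is explicit and bounded, as it is in Theorem 3.2. The NP-hardness results of Altschuler & Boix-Adserà (2021) use a growing number of marginals.

The proof of Theorem 3.3 uses the scaling iteration of Chizat et al. (2018) and a level-set argument of De Giorgi type. Proposition 3.5 uses a standard encoding of constraints by inner products; see Rohatgi (2019) for related reductions to OT between explicit point sets. Theorem 3.6 builds on the protocol of Shamir (1992), as simplified by Shen (1992), and on the random self-reduction of Beaver & Feigenbaum (1990). Interactive proofs were previously encoded in exponentially large linear programs in work on no-signaling games (Ito et al., 2009).

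# APPENDIX

## A Supplement to Section 2

*Proof of Lemma 2.1.* For any pair $(T,\xi)$, write $T_\#(\xi\mu\times\lambda)=s\nu$. By (2),
$$
J(T,\xi)\ge\int\big[c_2(\xi)-u\xi\big]\,d\mu+\int\big[\psi(s)+vs\big]\,d\nu .
$$
The first integrand has the unique minimizer $\xi=\alpha(u)$, and the second is minimized at $s=\beta(v)$. Under the exact constraint, $s=1$ and the second integrand is $v$.

Since $\lambda$ is atomless, we can choose $T(x,\cdot)$ with law $\gamma(\cdot\,|\,x)$. Together with $\xi=\alpha(u)$, this attains both minima and gives equality in the display. ∎

We also need a normal form for PSPACE. For every $\mathcal L\in\mathrm{PSPACE}$, one can construct in time $\mathrm{poly}(k)$ a CNF formula $\phi$ such that, for $w\in\{0,1\}^k$,

$$
w\in\mathcal L\iff\exists y_1\forall y_2\cdots\exists y_{m-1}\forall y_m\ \phi(w,y),\tag{3}
$$

where $m\ge2$ is even (Stockmeyer & Meyer, 1973). We may assume that every variable occurs at most three times. To arrange this, replace its occurrences by fresh innermost existential variables, and join these and the original variable in a cycle of implications. Dummy variables then restore the alternation.

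## B Supplement to Section 3

### B.1 Hardness at a point

*Proof of Theorem 3.2.*

**Constants.** The function $\alpha/\beta$ is continuous and strictly increasing. We can therefore choose five levels at which it is rational, one in each of the following ranges.

| Level | $t_\exists$ | $t_{\rm false}$ | $t_{\rm true}$ | $t_{\rm out}$ | $t_\forall$ |
|---|---|---|---|---|---|
| Range, in units of $\kappa$ | $[-0.9,-0.5]$ | $[-0.2,-0.15]$ | $[0.1,0.15]$ | $[0.4,0.6]$ | $[1.5,1.9]$ |

Let $\mathcal V$ consist of the five values of $\alpha/\beta$. For each level $t$, define
$$S_t(s)=\alpha(s)-\frac{\alpha(t)}{\beta(t)}\beta(s).$$
This function is continuous, strictly increasing, and zero at $s=t$.

Let $C_0$ bound all five functions $|S_t|$ on $[-\kappa,2\kappa]$. Let $\sigma>0$ be the least of the ten numbers $|S_t(t\pm\kappa/20)|$. Fix an integer $K>C_0/\sigma$.

**The instance.** Take the formula (3). For each $w$, form the tree whose nodes are the sequences of length at most $m$ over the alphabet $\{0,1\}\times\{1,\dots,K\}$. The first components of a sequence assign values to an initial segment of $y$. Call a node *true* if the remaining quantified formula is true, and *false* otherwise. Nodes of even depth, including roots and leaves, are *senders*. The other nodes are *receivers*.

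Put $n=2k+2Km$. Encode a node by $(w,w)$ followed by $m$ blocks of length $2K$. Block $i$ is the indicator vector of the $i$th letter, or zero if there is no such letter. Two nodes of this forest are at Hamming distance one exactly when they are parent and child.

Assign a level $t(x)$ to every $x\in\{0,1\}^n$:

- A leaf has level $t_{\rm true}$ or $t_{\rm false}$, according to the value of $\phi$.
- Every other sender has level $t_\exists$.
- A receiver has level $t_\forall$.
- A point outside the forest has level $t_{\rm out}$.

Set $g(x)=\alpha(t(x))/\beta(t(x))$. Computing $g(x)$ requires only parsing $x$ and evaluating $\phi$ at most once.

**A problem on the forest.** Minimize
$$\sum_x\int_0^{u(x)}S_{t(x)}(s)\,ds$$
over functions $u$ from the forest to $[-\kappa,2\kappa]$, subject to $u(y)-u(x)\le\kappa$ for each edge joining a sender $x$ to a receiver $y$. By compactness and strict convexity, there is a unique minimizer $u$.

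Clipping to $[t_\exists,t_\forall]$ preserves the constraints and lowers the objective if it changes any value. Hence $u$ takes values in that interval, and the box constraints are inactive. The Karush–Kuhn–Tucker conditions give flows $F_e\ge0$, positive only on tight edges, with

$$
\sum_{e\ni x}F_e=\begin{cases}\ \ \,S_{t(x)}(u(x)),&x\text{ a sender},\\ -S_{t(x)}(u(x)),&x\text{ a receiver}.\end{cases}\tag{4}
$$

On a forest, (4) determines $F$ from $u$, working upward from the leaves. Thus both $u$ and $F$ are invariant under permuting sibling sub-trees that assign the same bit. Every edge is one of $K$ edges from its parent that carry equal flow. By (4),

$$
F_e\le C_0/K<\sigma\qquad\text{for every edge }e.\tag{5}
$$

**The minimizer evaluates the formula.** Put $U=u$ on senders and $U=u-\kappa$ on receivers. We claim that

$$
U\in[0.1\kappa,\,0.2\kappa]\ \text{at true nodes},\qquad U\in[-0.2\kappa,\,-0.1\kappa]\ \text{at false nodes}.\tag{6}
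$$

At a leaf, (4) and (5) give $0\le S_{t(x)}(u(x))<\sigma$. Hence $t(x)\le u(x)<t(x)+\kappa/20$, which proves (6).

Suppose that (6) holds at the children of a receiver $y$. Feasibility gives $U(y)\le\min_{\rm children}U$, so $u(y)\le1.2\kappa\le t_\forall-\kappa/20$. By (4), the total flow at $y$ is at least $\sigma$. By (5), the edge to its parent cannot carry all of this flow. Some edge to a child is therefore tight, and $U(y)=\min_{\rm children}U$.

For a sender $x$ whose children satisfy (6), feasibility gives $U(x)\ge\max_{\rm children}U\ge-0.2\kappa\ge t_\exists+\kappa/20$. Again the total flow is at least $\sigma$, so some edge to a child is tight. Thus $U(x)=\max_{\rm children}U$. Induction proves (6).

**The certificate.** Extend $u$ by $t_{\rm out}$ outside the forest, and set $v=u$. Let $\gamma$ move mass $2^{-n}F_e$ from the sender to the receiver of each edge $e$. Let it also place mass
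$$2^{-n}\min\{\alpha(u(x)),\,g(x)\beta(u(x))\}$$
at each pair $(x,x)$. By (4), its marginals are $\alpha(u)\mu$ and $\beta(v)\nu$. Equality in (2) holds on its support.

It remains to check the inequality in (2) for distinct points. By (6), all values of $u$ lie in $[-0.2\kappa,1.2\kappa]$.

- At Hamming distance at least two, the cost is at least $\sqrt2\,\kappa>1.4\kappa$.
- If one point is outside the forest, the two values differ by at most $0.8\kappa$.
- Every remaining pair is a forest edge. The inequality was imposed in one direction, and its left side is negative in the other.

Lemma 2.1 gives $\xi=\alpha(u)$. Applying (6) at the roots completes the proof. ∎

### B.2 The upper bound

We work in the KL setting. An *$\eta$-certificate* is a triple $(u,v,\gamma)$ such that:

- the marginals of $\gamma$ are pointwise within a factor $e^{\eta}$ of $e^u\mu$ and $e^{-v/\zeta}\nu$;
- the slack $v(y)-u(x)-c_1(x,y)$ is at most $\eta$ everywhere, and at least $-\eta$ on $\operatorname{supp}\gamma$.

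The next lemma lets an inverse-polynomial $\eta$ control atoms of exponentially small mass.

**Lemma B.1.** *If $(u,v,\gamma)$ and $(\tilde u,\tilde v,\tilde\gamma)$ are $\eta$-certificates and $0<\eta\le\delta/32$, then*
$$
\int_{\{\tilde u-u>\delta\}}e^{\tilde u}\,d\mu\le e^{-\delta^2/(32\eta)}\int e^{\tilde u}\,d\mu .
$$

*Proof.* Let $A_t=\{\tilde u-u>t\}$, $B_t=\{\tilde v-v>t\}$ and $M(t)=\int_{A_t}e^{\tilde u}d\mu$.

If $(x,y)\in\operatorname{supp}\tilde\gamma$, the slack conditions give $(\tilde v-v)(y)\ge(\tilde u-u)(x)-2\eta$. If $(x,y)\in\operatorname{supp}\gamma$, they give $(\tilde u-u)(x)\ge(\tilde v-v)(y)-2\eta$. For $t\ge2\eta$ we also have $\tilde v>v$ on $B_{t-2\eta}$. Therefore
$$
\begin{aligned}
M(t)&\le e^\eta\,\tilde\gamma(\mathcal X\times B_{t-2\eta})
\le e^{3\eta}\,\gamma(\mathcal X\times B_{t-2\eta})\\
&\le e^{4\eta}\int_{A_{t-4\eta}}e^u\,d\mu
\le e^{8\eta-t}M(t-4\eta).
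\end{aligned}
$$
For $t\ge\delta/2$, the last factor is at most $e^{-\delta/4}$. Starting from $t=\delta$, we can apply this bound at least $\delta/(8\eta)$ times. ∎

*Proof of Theorem 3.3.* Let $H\ge1$ bound $\max c_1$, $\log|\mathcal X|$, $\log|\mathcal Y|$, and all the numbers $|\log\mu(x)|$ and $|\log\nu(y)|$. We can take $H$ polynomial in the input length. For $0<\epsilon\le1$, consider

$$
\begin{aligned}
(1+\epsilon/\zeta)\,v(y)&=-\epsilon\log\sum_x\mu(x)\,e^{-(u(x)+c_1(x,y))/\epsilon},\\
(1+\epsilon)\,u(x)&=\epsilon\log\sum_y\nu(y)\,e^{(v(y)-c_1(x,y))/\epsilon}.
\end{aligned}\tag{7}
$$

The first update is nonexpansive in the supremum norm, and the second contracts by $(1+\epsilon)^{-1}$. Hence (7) has a unique solution $(u_\epsilon,v_\epsilon)$. Direct substitution shows that
$$\gamma_\epsilon(x,y)=\mu(x)\nu(y)\,e^{(v_\epsilon(y)-u_\epsilon(x)-c_1(x,y))/\epsilon}$$
has marginals $e^{u_\epsilon}\mu$ and $e^{-v_\epsilon/\zeta}\nu$.

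By (7), each potential has oscillation at most $H$, and $(1+\epsilon)u_\epsilon(x)=v_\epsilon(y)+O(H)$ for all $x,y$. Equality of the total masses gives $u_\epsilon(x)=-v_\epsilon(y)/\zeta+O(H)$. Thus both potentials are $O(H)$, uniformly in $\epsilon$.

Since $\gamma_\epsilon(x,y)\le e^{u_\epsilon(x)}\mu(x)$, the slack is at most $O(\epsilon H)$. Along a subsequence with $\epsilon\to0$, the triple converges. At every pair with positive limiting mass, the slack tends to zero. The limit is therefore a certificate, and its first component is $\log\xi$ by Lemma 2.1.

Now take $\eta=\delta^2/(CH)$ and $\epsilon=\eta^2$, with $C$ a large constant. The slack is then at most $\eta$. Delete the entries of $\gamma_\epsilon$ whose slack is below $-\eta$. This changes each marginal by a relative amount at most $e^{O(H)-1/\eta}\le\eta/2$, and so leaves an $\eta$-certificate.

Every atom of $e^{u_\epsilon}\mu$ or $\xi\mu$ carries at least a fraction $e^{-O(H)}$ of that measure's total mass. Apply Lemma B.1 in both directions, with $\delta/2$ in place of $\delta$. For large $C$, both exceptional sets must be empty, so

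$$
\|u_\epsilon-\log\xi\|_\infty\le\delta/2.\tag{8}
$$

Starting from $u=0$, the iteration (7) comes within $\delta/4$ of $u_\epsilon$ after $O(\epsilon^{-1}\log(2H/\delta))$ steps. Evaluate the last iterate at $x$ recursively. Each call enumerates the inputs of one generator, calls the previous iterate at the generated point, and maintains a running sum.

The recursion has polynomial depth, and all exponents have polynomial magnitude. Rounding errors accumulate at most additively because the updates are nonexpansive. Polynomially many bits per call therefore keep the total rounding error below $\delta/4$. ∎

*Proof of Corollary 3.4.* Assume (1) and apply it to Theorem 3.2. Comparing the approximation at $(w,w,0,\dots,0)$ with $1$ decides $\mathcal L$. Conversely, each output bit of the algorithm in Theorem 3.3 is computable in polynomial space. Under (2) these bits have polynomial-size circuits, into which we fix the two generators. Exponentiating the output approximates $\xi$. ∎

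### B.3 Robustness of the construction

**Entropic regularization.** The measure $\gamma_\epsilon$ is the regularized plan sought by the dual method in Appendix A of Yang & Uhler. By (8), in the KL setting the density of its first marginal retains a constant gap on our instances for all sufficiently small inverse-polynomial $\epsilon$.

**Blurring.** In the KL setting, convolve both measures with the same finitely supported noise, of radius $r\le c/n$ for a small constant $c$. The noise may discretize a continuous law arbitrarily finely. Extend the potentials of Appendix B.1 as constants on the blurred atoms, and translate the plan by the noise.

This gives an $O(r)$-certificate. The optimal transported mass is bounded, because $\min J$ is bounded. Applying Lemma B.1 in both directions shows that the new $\log\xi$ is within $\kappa/20$ of the extended potential outside a set of mass $O(4^{-n})$. Thus a gap persists on all but an $O(2^{-n})$ fraction of each blurred root.

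**Black-box densities.** Take $k=0$, and replace $\phi$ by an arbitrary function of the existential variables. The root then computes the OR of $2^{m/2}$ bits, while an evaluation of $g$ reveals at most one of them. Since $n=2Km$, every bounded-error randomized algorithm needs $2^{\Omega(n)}$ evaluations.

### B.4 Aggregate quantities

*Proof of Proposition 3.5.* By the PCP theorem (Arora et al., 1998), there is $\tau>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\tau$ fraction of the clauses. By repeating all clauses equally often, assume that there are $h^2$ of them.

For a clause $C$ and an assignment $a$, let $a_C\in\{0,1\}^3$ list the values of its variables. Let $\pi_C$ be the triple that falsifies $C$. Using the standard basis of $\mathbb R^8$, define
$$x(a)=h^{-1}(e_{a_C})_C,\qquad y(b)=-h^{-1}(e_{b_C\oplus\pi_C})_C .$$
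Let $\mu$ and $\nu$ be their laws for uniform $a$ and $b$. Then $|x(a)-y(b)|^2=2+2f(a\oplus b)$, where $f$ is the fraction of falsified clauses.

Let $a_*$ minimize $f$, and put $c_*=\kappa(2+2f(a_*))^{p/2}$. Take the constant potentials $u=-c_*/(1+\zeta)$ and $v=u+c_*$. The coupling $b=a\oplus a_*$, multiplied by $e^u$, completes a certificate. Hence
$$\xi\equiv e^{-c_*/(1+\zeta)},\qquad \min J=(1+\zeta)\big(1-e^{-c_*/(1+\zeta)}\big),$$
with $\min J=c_*$ when $\zeta=\infty$. The two cases have a constant gap in $c_*$, which is bounded. This proves both claims. ∎

### B.5 Lipschitz scaling factors

*Proof of Theorem 3.6.* Fix a PSPACE-complete language $\mathcal L$, take the formula (3), and omit the subscript $k$.

**Polynomials.** Put $N=k+m$ and $D=2((m+1)N+m)$. Let $\mathbb F$ be a prime field of size $Q\in[6D,12D]$.

Replace the literals of $\phi$ by $z_j$ or $1-z_j$, each disjunction by $1-\prod(1-\cdot)$, and the conjunction by a product. This gives an efficiently evaluable polynomial $f_D$ on $\mathbb F^N$, of degree at most three in each variable.

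Let $h_0,h_1$ denote the restrictions of a polynomial to $z_j=0,1$. We use three operations on coordinate $j$:

$$
(1-z_j)h_0+z_jh_1,\qquad h_0h_1,\qquad 1-(1-h_0)(1-h_1).\tag{9}
$$

They perform linearization, universal quantification and existential quantification, respectively.

First linearize all $N$ coordinates. Then eliminate the quantifiers from the inside outward, linearizing all coordinates after each one. These $D/2$ operations keep every individual degree at most three. They produce the multilinear extension $\bar f$ of the indicator of $\mathcal L\cap\{0,1\}^k$, which does not depend on the last $m$ coordinates. Append $D/2$ linearizations of the last coordinate, which leave $\bar f$ unchanged.

Write the resulting sequence as $f_D,\dots,f_0$, and let $j_i$ be the coordinate used to obtain $f_{i-1}$. Let $z^{i,r}$ denote $z$ with coordinate $j_i$ replaced by $r$. A *message* is one of the $M=Q^4$ univariate polynomials of degree at most three. The *honest message* at $(i,z)$ is
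$$q^*_{i,z}(r)=f_i(z^{i,r}).$$
Let $O_i(z,q)$ be the $i$th operation evaluated with $h_0=q(0)$ and $h_1=q(1)$. Then $O_i(z,q^*_{i,z})=f_{i-1}(z)$. For $i\le D/2$, the honest message is the constant $\bar f(z)$.

**Groups and sites.** A *group* is a triple $G=(i,z,q)$, with $1\le i\le D$, $z\in\mathbb F^N$ and $q$ a message. It is honest if $q=q^*_{i,z}$. The *sites* are the triples $(i,z,a)$, with $1\le i\le D$ and $a\in\mathbb F$, together with the pairs $(0,z)$. We read $(0,z,a)$ as $(0,z)$.

Each group has a probability distribution $P_G$ on sites, which places

- mass $1/Q^2$ at $(i,z^{i,r},q(r))$, for each $r\in\mathbb F$;
- mass $1/Q$ at $(i-1,z,a)$, for each $a\ne O_i(z,q)$.

Let $\nu$ be the average of $P_G$ over the honest groups, and put $\omega=1/(DQ^{N+1})$. The honest groups at level $i$ supply mass $\omega$ to each site $(i,z,f_i(z))$. For $i<D$, those at level $i+1$ supply mass $\omega$ to each other site $(i,z,a)$. Hence

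$$
\nu(0,z)=(Q-1)\omega,\qquad
\nu(i,z,a)=\omega\ \ (1\le i<D),\qquad
\nu(D,z,a)=\omega\,\mathbf 1\{a=f_D(z)\}.\tag{10}
$$

In particular, $\nu$ can be generated without knowing the honest messages. Let $\mu$ be the law of $(G,s)$, where $G$ is uniform over all groups and $s\sim P_G$.

**Geometry.** Set $\eta=1/(2800D^2Q)$ and $\Gamma=(\log M+2)/\eta$. Encode a group by a fixed-length binary name followed by its complement, repeated $M^2$ times. These codes $a_G$ have a common norm $R\ge1$ and pairwise distances at least $M$. Encode sites by binary names of a common length $\ell$, multiplied by $\eta/\ell$. Distinct site codes $b_s$ have distances in $[\eta/\ell,\eta]$.

Place the source atom $(G,s)$ at $(a_G,b_s)$, and place the target site $s$ at $(0,b_s)$. Choose an integer $\kappa\le\mathrm{poly}(k)$ with
$$\kappa\big[(R^2+\eta^2/\ell^2)^{p/2}-R^p\big]\ge\Gamma .$$
Sending $(G,s)$ to its own site $s$ costs $c_0=\kappa R^p$ per unit of mass. Every other site costs at least $c_0+\Gamma$. Choose a polynomially bounded integer $\zeta_k\ge Q(c_0+\Gamma)^2$.

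**A lower bound on the objective.** For any pair $(T,\xi)$, let $d_1$ be the mass not sent to its own site. Let $d_2$ be the $\ell^1$ distance between the transported measure and $\nu$. The transport cost is at least $c_0(1-d_2)+\Gamma d_1$.

For $|h|\le1$, we have
$$s\log s-s+1\ge hs-e^h+1\ge h(s-1)-h^2.$$
Taking $h=\pm(c_0+\Gamma)/\zeta$, with the sign of $s-1$, bounds the divergence term below by $(c_0+\Gamma)d_2-1/Q$. Therefore

$$
J(T,\xi)\ge c_0+\Gamma(d_1+d_2)-1/Q.\tag{11}
$$

This also holds for $\zeta=\infty$, where $d_2=0$.

**The unrestricted problem.** Let $\bar P$ be the average of $P_G$ over all groups. It agrees with $\nu$ at level $0$ and equals $\omega/Q$ at every site of level $D$. At the other levels,
$$\bar P(i,z,a)=\omega\big(1/Q+\Pr\nolimits_q[O_{i+1}(z,q)\ne a]\big)\ge\omega(1-1/Q).$$
The inequality holds because $q(0),q(1)$ are independent and uniform, so each operation in (9) takes any given value with probability at most $2/Q$.

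Set $\xi(G,s)=\nu(s)/\bar P(s)$, and send all mass to its own site. This pair can be evaluated in polynomial time by enumerating the $M$ messages. It transports $\mu$ exactly to $\nu$, and its objective is at most
$$c_0+\log\frac{Q}{Q-1}+\frac{\log Q}{DQ}.$$
Together with (11), this proves part 1.

**The restricted problem.** Let $\xi^*$ equal $M$ on honest groups and $0$ elsewhere. This function is $1$-Lipschitz. Sending all its mass to its own site produces $\nu$ and has objective $c_0+\log M$. By (11), every $1$-optimal pair $(T,\xi)$ for the restricted problem has $d_1+d_2\le\eta$.

Fix such a pair, and let $\bar\xi(G)$ be the $P_G$-average of $\xi(G,\cdot)$. The Lipschitz condition gives $|\xi(G,s)-\bar\xi(G)|\le\eta$. Consequently, the measure $\rho=\mathbb E_G[\bar\xi(G)P_G]$ satisfies

$$
\|\rho-\nu\|_1\le\eta+2d_1+d_2\le3\eta.\tag{12}
$$

Put $\theta=3\eta DQ$. With all expectations uniform, define
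$$
b_i(z)=\mathbb E_q\,\bar\xi(i,z,q),\qquad
W_i=\mathbb E_{z,q}\big[\bar\xi(i,z,q)\,\mathbf 1\{q\ne q^*_{i,z}\}\big],\qquad W_{D+1}=0.
$$

We first control the total weight at each $(i,z)$. We have $\rho(0,z)=\omega(Q-1)b_1(z)$. For $1\le i<D$,
$$\sum_a\rho(i,z,a)=\omega\big[\mathbb E_r\,b_i(z^{i,r})+(Q-1)b_{i+1}(z)\big].$$
The point $z^{i,r}$ is uniform when $z$ and $r$ are. Thus (10) and (12) give
$$(Q-1)\,\mathbb E|b_1-1|\le\theta,\qquad (Q-1)\,\mathbb E|b_{i+1}-1|\le\mathbb E|b_i-1|+\theta.$$
By induction, $\mathbb E|b_i-1|\le\theta$ for every $i$.

We next control the weight of dishonest messages. The sites $(i,z,f_i(z))$, with $z\in\mathbb F^N$, have total $\nu$-mass $1/(DQ)$. A dishonest message agrees with the honest one at no more than three values of $r$. The groups at level $i$ therefore contribute at most
$$\frac{\mathbb Eb_i-(1-3/Q)W_i}{DQ}$$
to the $\rho$-mass of these sites. A group at level $i+1$ contributes only if it is dishonest, so those groups contribute at most $W_{i+1}/(DQ)$. By (12),
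$$(1-3/Q)W_i\le W_{i+1}+2\theta.$$
Since $(1-3/Q)^D\ge1/2$, we obtain $W_i\le4D\theta$. Combining the two estimates,

$$
\|\xi-\xi^*\|_{L^1(\mu)}\le\eta+\frac1D\sum_{i=1}^D\big(\mathbb E|b_i-1|+2W_i\big)\le28\eta D^2Q=\frac1{100}.\tag{13}
$$

**Decoding.** Let $\hat\xi$ be a circuit as in part 2. By (13), $\|\hat\xi-\xi^*\|_{L^1(\mu)}\le1/50$.

Given $(i,z)$, choose the message whose group has the largest average value of $\hat\xi$. This uses polynomially many evaluations. If the chosen message is dishonest, the absolute errors of its group average and the honest group average sum to at least $M$. The $L^1$ error conditional on $(i,z)$ is then at least $1$. Hence the choice is wrong for at most a $1/50$ fraction of the pairs $(i,z)$.

For some $i\le D/2$, we thus obtain a polynomial-size circuit that computes $\bar f$ on at least $24/25$ of $\mathbb F^N$.

Given $w\in\{0,1\}^k$, choose a uniform $d\in\mathbb F^N$ and evaluate this circuit at $(w,0)+td$ for all $t\ne0$. Each of these points is uniform. By Markov's inequality, fewer than a quarter of the answers are wrong with probability at least $21/25$.

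The restriction of $\bar f$ to this line has degree at most $k\le Q/6$. Reed–Solomon decoding recovers it in polynomial time whenever there are fewer than $(Q-1-k)/2$ errors, and this threshold is at least $(Q-1)/4$. Its value at $t=0$ decides whether $w\in\mathcal L$.

A majority of $O(k)$ repetitions has error probability below $2^{-k}$. Some fixed choice of the random bits is therefore correct for every $w$. Hence $\mathcal L\in\mathrm{P/poly}$, which proves part 2. ∎
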